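\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\mc}{\mathcal}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\bs}{\backslash}
\newcommand{\cl}{\mathrm{cl}}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}

\title{The Logic of Tree Models for Nonassociative Lambek Calculus and Its Additive Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Logic of Tree Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The intended models of Nonassociative Lambek Calculus interpret formulae as sets of finite binary trees, and the calculus is known to be incomplete for them. We determine the complexity of validity in these models, over arbitrary alphabets. It is PSPACE-complete for the three Lambek connectives, EXPTIME-complete with conjunction added, and coNEXPTIME-complete with disjunction or all Boolean connectives added. In the first two languages no finite set of schematic axioms and rules without side conditions derives exactly the valid sequents. This confirms a suggestion of Venema from 1996. In the Boolean language, four axiom schemata over Boolean Nonassociative Lambek Calculus are enough. Finally, if the empty tree is admitted, or if trees are unordered, validity is coNEXPTIME-complete already for the Lambek connectives alone.
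\end{abstract}

\section{Introduction and Preliminaries}

Lambek \cite{Lam61} designed the nonassociative calculus $\mathsf{NL}$ to assign types to phrases, that is, to binary trees of words. Derivability in $\mathsf{NL}$ is decidable in polynomial time, even from assumptions \cite{dG99,Bus05}. With the additives $\wedge,\vee$ the consequence relation is undecidable \cite{Chv15}, but it is decidable in the distributive system $\mathsf{DFNL}$ and the Boolean system $\mathsf{BFNL}$ \cite{BF09}. Lin and Ma \cite{LM14} studied PSPACE lower bounds for such systems, including versions with empty antecedents and with exchange. The consequence relations of bounded $\mathsf{DFNL}$ and of $\mathsf{BFNL}$, without unit, are now known to be EXPTIME-complete \cite{SvA19,Pla24}.

These results concern the calculi, or equivalently their abstract models. They do not tell which laws hold for sets of phrases. The associative calculus is complete for sets of strings \cite{Pen95}, and product-free $\mathsf{NL}$ is complete for sets of trees \cite{Kan88}. Full $\mathsf{NL}$ is not, as Do\v{s}en observed \cite{Dos92}. For instance, $((p\cdot q)/r)\cdot r\Imp p\cdot r$ is underivable, yet it holds because a tree splits in only one way. Venema \cite{Ven96} found further examples and argued that finitely many new rules may not repair the calculus. He gave labelled calculi that are complete for models with infinite trees. To our knowledge, neither the axiomatization problem nor the complexity of validity has been settled for finite trees.

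In this paper we settle both. Validity, over all alphabets, is complete for the following classes under polynomial-time many-one reductions. The same holds for consequence from finitely many assumptions.
\begin{center}
\begin{tabular}{l|c|c|c}
connectives & \ trees\ & \ with the empty tree\ & \ unordered trees\ \\ \hline
$\cdot,\bs,/$ & PSPACE & coNEXPTIME & coNEXPTIME\\
$\cdot,\bs,/,\wedge$ & EXPTIME & coNEXPTIME & coNEXPTIME\\
$\cdot,\bs,/,\vee$ & \ coNEXPTIME\ & coNEXPTIME & coNEXPTIME\\
$\cdot,\bs,/,\wedge,\vee,\neg,\bot,\top$\ & coNEXPTIME & coNEXPTIME & coNEXPTIME
\end{tabular}
\end{center}
For ordinary trees, the logics of the first two rows have no finite axiomatization by schematic rules without side conditions, while that of the last row has one.

Our starting point is the reduction in \cite{LM14} that trades negation for assumptions. Over trees, assumptions can in turn be traded for multiplicative formulae. This links the subject to \emph{set constraints}, where the closest earlier results are found \cite{NMT99,CPo02,CPa10}. We describe our debts to that work in Remarks~\ref{rem:proj} and~\ref{rem:set}.

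The rest of this section fixes notation. Section~2 treats the languages with disjunction, and Section~3 those without it. Section~4 is about axiomatizations. Section~5 deals with the empty tree and with unordered trees.

The language $\mc L_0$ has propositional letters and the connectives $\cdot,\bs,/$. The languages $\mc L_\wedge$ and $\mc L_\vee$ add one connective each, and $\mc L_B$ adds $\wedge,\vee,\neg,\bot,\top$. An antecedent is identified with the product of its formulae, so sequents have the form $A\Imp B$. We write $\langle A_1,\dots,A_n\rangle$ for $A_1\cdot(A_2\cdot(\cdots A_n))$.

A \emph{model over a groupoid} $G\neq\emptyset$ assigns a subset $\sem p$ of $G$ to each letter $p$. Boolean connectives are read as set operations, and
\begin{align*}
\sem{A\cdot B}&=\{xy\mid x\in\sem A,\ y\in\sem B\},\\
\sem{B/A}&=\{x\mid xy\in\sem B\text{ for all }y\in\sem A\},\\
\sem{A\bs B}&=\{y\mid xy\in\sem B\text{ for all }x\in\sem A\}.
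\end{align*}
When the model is fixed we often write $A$ for $\sem A$. A sequent $A\Imp B$ is \emph{true} if $\sem A\subseteq\sem B$. A \emph{tree model} is a model over the free groupoid $T(\Sigma)$ of finite binary trees with leaves from some alphabet $\Sigma\ne\emptyset$. A sequent is \emph{valid} if it is true in all tree models. It is a \emph{consequence} of a set $\Phi$ of sequents if it is true in all tree models in which $\Phi$ is true. Nodes are addressed by words over $\{0,1\}$, with $0$ for left and $\Lambda$ for the empty word.

A \emph{system} is a finite set of constraints $A\subseteq B$ and $A\not\subseteq B$, with the obvious meaning. We write $A=B$ for two inclusions. Thus a subformula can always be named by a fresh letter. Unless stated otherwise, \emph{satisfiable} refers to tree models. A failure of consequence is a special case of satisfiability, so we shall prove upper bounds for systems. By the next lemma, lower bounds may be proved for systems too. Put
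\[ I(A,B):=(B\cdot B)/A. \]

\begin{lem}\label{lem:int}
In a tree model, $I(A,B)\neq\emptyset$ iff $A\subseteq B$. The constants $\bot,\top$ are definable in $\mc L_0$. In every language containing $\mc L_0$, unsatisfiability of systems reduces in polynomial time to validity of sequents.
\end{lem}
\begin{proof}
If $A=\emptyset$, then $I(A,B)$ contains all trees. If $\emptyset\ne A\subseteq B$, it contains $B$. Conversely, if $x\in I(A,B)$ and $y\in A$, then $xy\in B\cdot B$, so $y\in B$.

A member of least height of a set $X$ is not in $X\cdot X$. So one factor of $p\cdot I(p,p\cdot p)$ is always empty, and this formula defines $\bot$. Then $\bot/C$ contains all trees if $C=\emptyset$, and is empty otherwise. In particular $\bot/\bot$ defines $\top$.

Given a system, form the product $P$ of the formulae $I(A,B)$ for its inclusions and $\bot/I(A,B)$ for its non-inclusions. A model satisfies the system iff $P\neq\emptyset$, that is, iff $P\Imp\bot$ is false in it.\qed
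\end{proof}

We use three known hardness results.
\begin{thm}\label{thm:known}
\begin{enumerate}
\item Truth of quantified Boolean formulae with a matrix in conjunctive normal form (CNF) is PSPACE-hard {\rm\cite{SM73}}.
\item It is EXPTIME-hard to decide whether finitely many given tree automata accept a common tree {\rm\cite{Sei94}}.
\item Given a domino system, a number $k\ge1$ in unary and a list of at most $k$ tiles, it is NEXPTIME-hard to decide whether the torus $\mathbb Z_{2^k}\times\mathbb Z_{2^k}$ has a tiling whose bottom row begins with that list {\rm\cite[Section 6.1]{BGG97}}.
\end{enumerate}
\end{thm}

\section{coNEXPTIME-complete Decision Problem with Disjunction}

We first describe tree models by finite objects. Let $S$ be a finite set of $\mc L_B$-formulae closed under subformulae. A \emph{type} is a subset of $S$ that obeys the truth tables of the Boolean connectives and constants occurring in $S$. For $X,Y\subseteq S$ put
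\begin{align*}
X\odot Y={}&\{A\cdot B\in S\mid A\in X,\ B\in Y\}\cup\{B\mid B/A\in X\text{ for some }A\in Y\}\\
&\cup\{B\mid A\bs B\in Y\text{ for some }A\in X\},\\
\lambda X={}&\{A\mid A\cdot B\in X\text{ for some }B\},\qquad
\rho X=\{B\mid A\cdot B\in X\text{ for some }A\}.
\end{align*}
In a model, let $\sem X$ be the intersection of the values of the members of $X$, or the whole groupoid if $X=\emptyset$. Clearly $\sem X\cdot\sem Y\subseteq\sem{X\odot Y}$.

A type $u$ is \emph{productless} if $\lambda u=\emptyset$. A triple $(s,t,u)$ of types is \emph{compatible} if $s\odot t\subseteq u$, $\lambda u\subseteq s$ and $\rho u\subseteq t$. A \emph{quasimodel} is a nonempty set $H$ of types with the following properties.
\begin{enumerate}
\item[(Q1)] For all $s,t\in H$ there is $u\in H$ with $(s,t,u)$ compatible.
\item[(Q2)] If $s\in H$ and $B/A\in S\setminus s$, there are $t,u\in H$ with $(s,t,u)$ compatible, $A\in t$ and $B\notin u$. The mirror condition holds for $A\bs B$.
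\item[(Q3)] Every member of $H$ is \emph{generated}. Here, inductively, $u\in H$ is generated if it is productless or $(s,t,u)$ is compatible for some generated $s,t\in H$.
\end{enumerate}
We say that $H$ satisfies $A\subseteq B$ if every type in $H$ containing $A$ contains $B$. Otherwise it satisfies $A\not\subseteq B$.

\begin{lem}\label{lem:quasi}
A system with formulae in $S$ is satisfiable iff some quasimodel satisfies it. In that case it has a model with a finite alphabet in which all formulae of $S$ denote regular tree languages.
\end{lem}
\begin{proof}
In a tree model, let the type of $x$ be $\{A\in S\mid x\in\sem A\}$. Leaves have productless types, and the types of $x,y,xy$ form a compatible triple. So the types of all trees form a quasimodel, which satisfies the same constraints as the model.

Conversely, let $H$ be a quasimodel with $h$ members, and put $N=2h+1$. For $s,t\in H$ list all $u\in H$ with $(s,t,u)$ compatible as $u_{s,t}(0),\dots,u_{s,t}(h)$, with repetitions. This is possible by (Q1). For $i\in\mathbb Z_N$ let $|i|\in\{0,\dots,h\}$ be its distance from $0$. Make $H\times\mathbb Z_N$ a groupoid by
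\[ (s,i)(t,j)=\bigl(u_{s,t}(|i-j|),\ i+j\bigr). \]
Let $\Sigma$ consist of the pairs $(u,i)$ with $u$ productless. Let $f:T(\Sigma)\to H\times\mathbb Z_N$ be the homomorphism that fixes $\Sigma$, and let $\tau(x)$ be the first component of $f(x)$. Since $N$ is odd, the equations $i+j=c$, $i-j=d$ are always solvable. So induction along (Q3) shows that $f$ is onto.

Put $\sem p=\{x\mid p\in\tau(x)\}$. We show by induction on $F\in S$ that $x\in\sem F$ iff $F\in\tau(x)$. The Boolean cases are immediate. The case of a product holds because leaves have productless types and $(\tau(x),\tau(y),\tau(xy))$ is compatible. Compatibility also shows that $B/A\in\tau(x)$ implies $x\in\sem{B/A}$. Suppose that $f(x)=(s,i)$ and $B/A\notin s$. Take $t$ and $u=u_{s,t}(d)$ from (Q2), and choose $y$ with $f(y)=(t,i-d)$. Then $y\in\sem A$ and $\tau(xy)=u$, so $xy\notin\sem B$. The case of $\bs$ is symmetric.

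Thus the model realizes exactly the types in $H$, and $f$ recognizes every $\sem F$.\qed
\end{proof}

For the lower bound we put tiling into a symmetric form, which will be used again in Section~5. An instance of the \emph{pair problem} consists of formulae $\theta,\nu_1,\dots,\nu_4$ in disjunctive normal form (DNF), each defining a symmetric binary relation on $\{0,1\}^n$. A \emph{solution} is a nonempty $D\subseteq\{0,1\}^n$ such that
\begin{itemize}
\item $\theta(x,y)$ holds for all $x,y\in D$;
\item for all $x\in D$ and $j\le4$ there is $y\in D$ for which $\nu_j(x,y)$ fails.
\end{itemize}

\begin{lem}\label{lem:pair}
The existence of a solution is NEXPTIME-hard.
\end{lem}
\begin{proof}
We use Theorem~\ref{thm:known}(3). A vector consists of two $k$-bit coordinates and one bit for each tile. Let $\theta(x,y)$ say that $x,y$ differ in a coordinate bit or have a tile bit equal to $1$ in common. For each of the two directions and each parity $\delta$, consider the conjunction of the following statements.
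\begin{itemize}
\item Each of $x,y$ has exactly one tile and obeys the condition on the bottom row.
\item Their coordinates in the given direction have different parities, and their other coordinates are equal.
\item Whichever of $x,y$ has parity $\delta$, the other one is its successor in the given direction, and the two tiles match in that order.
\end{itemize}
This relation is symmetric. It has a CNF of polynomial size, because a bit of $a+1$ is determined by the same bit of $a$ and by whether all lower bits of $a$ are $1$. Let $\nu_1,\dots,\nu_4$ be the negations of these four formulae.

The graph of a tiling is a solution. Conversely, a solution gives at most one tile to each cell, and with each cell it contains the four neighbours with matching tiles. So it is the graph of a tiling.\qed
\end{proof}

Fix an instance. A term of a DNF is a pair $(c,d)$ of partial assignments to the $n$ bits. We may assume that each DNF has a term. Suppose that a formula $[c]$ has been chosen for every partial assignment $c$, and let $U$ be the formula for the empty assignment. For a DNF $\psi$, let $[\psi]$ be the disjunction of the formulae $[c]\cdot[d]$ over its terms. With a fresh letter $e$, consider the constraints
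\begin{align*}
&\text{(C1)}\quad U\not\subseteq e,\\
&\text{(C2)}\quad U\cdot U\subseteq (U\cdot e)\vee(e\cdot U)\vee[\theta],\\
&\text{(C3)}\quad \bigl((U\cdot e)\vee[\nu_j]\bigr)/U\subseteq e\qquad(j\le 4).
\end{align*}
Put $W=\sem U\setminus\sem e$. Call a model \emph{adequate} if every $x\in W$ has a value $v(x)\in\{0,1\}^n$ such that, for all $c$, we have $x\in[c]$ iff $v(x)$ extends $c$.

\begin{lem}\label{lem:core}
If an adequate tree model satisfies {\rm(C1)--(C3)}, then $v(W)$ is a solution. The converse holds provided that every tree outside $e$ is in $U$.
\end{lem}
\begin{proof}
Let $x,y\in U$. If one of them is in $e$, then $xy\in(U\cdot e)\vee(e\cdot U)$. If both are in $W$, then $xy$ is in neither disjunct, and $xy\in[\psi]$ iff $\psi(v(x),v(y))$. Hence (C1) and (C2) say that $v(W)$ is nonempty and has the first property of a solution.

(C3) says that for every $x\notin e$ there is $y\in U$ with $xy\notin(U\cdot e)\vee[\nu_j]$. For $x\in W$, this condition on $y$ means that $y\in W$ and $\nu_j(v(x),v(y))$ fails. Both claims follow.\qed
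\end{proof}

\begin{thm}\label{thm:nexp}
In every language between $\mc L_\vee$ and $\mc L_B$, validity and finite consequence in tree models are coNEXPTIME-complete.
\end{thm}
\begin{proof}
For the upper bound, guess a set of types and check that it is a quasimodel satisfying the system.

For the lower bound take letters $m,w$, and put $b_0=w\cdot m$, $b_1=m\cdot w$ and $b=b_0\vee b_1$. Let $[c]=\langle A_1,\dots,A_n\rangle$, where $A_i=b_{c(i)}$ if $c(i)$ is defined and $A_i=b$ otherwise. To (C1)--(C3) add the $n$ constraints
\[ \text{(C0)}\quad\langle b,\dots,b,\ m\cdot m,\ b,\dots,b\rangle\subseteq e, \]
one for each position of $m\cdot m$. Since $b_0\cap b_1\subseteq m\cdot m$, each component of a tree in $W$ lies in exactly one of $b_0,b_1$. So every model of the system is adequate and yields a solution.

Conversely, let $D$ be a solution. Take $\Sigma=\{\alpha,\beta\}$, $\sem m=\{\alpha\}$ and $\sem w=\{\beta\}$. Then $U$ is a copy of $\{0,1\}^n$. Let $\sem e$ be the complement in $T(\Sigma)$ of the copy of $D$. Then (C0) holds, and Lemma~\ref{lem:core} gives (C1)--(C3). Now apply Lemmas~\ref{lem:int} and~\ref{lem:pair}.\qed
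\end{proof}

\begin{remark}\label{rem:proj}
A residual can be written with complement and projection. So, for a given finite alphabet, the upper bound follows from the theorem of Charatonik and Pacholski on set constraints with projections \cite{CPa10}. Lemma~\ref{lem:quasi} is much easier than their theorem because we may choose the alphabet. The use of $\mathbb Z_N$ is in the style of small model constructions for two-variable logic (see \cite{BGG97}). The lower bound above uses neither intersection nor complement, which matters in Section~5.
\end{remark}

\section{EXPTIME- and PSPACE-complete Decision Problems without Disjunction}

Without disjunction a quasimodel can be computed once we know which formulae are empty. We prove this in the generality needed for Section~4. A \emph{pairing groupoid} is one in which $xy=x'y'$ implies $x=x'$ and $y=y'$. An element $z_0$ of it \emph{has the branch} $d_1d_2\dots\in\{0,1\}^\omega$ if there are $z_1,z_2,\dots$ such that $z_i$ is the left factor of $z_{i-1}$ when $d_i=0$, and the right factor when $d_i=1$.

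Let $\mc C$ be an $\mc L_\wedge$-system, $S$ its set of subformulae, and $E\subseteq S$. We build a relation $X\vdash A$, for $X\subseteq S$ and $A\in S$, and a family $\mc N$ of subsets of $S$. Write $\cl X=\{A\mid X\vdash A\}$. Start with both empty, and add what the following conditions demand until nothing changes. All formulae range over $S$.
\begin{enumerate}
\item[(a)] $X\subseteq\cl X$, and $Y\subseteq\cl X$ implies $\cl Y\subseteq\cl X$.
\item[(b)] $\{A\}\vdash B$ for each inclusion $A\subseteq B$ of $\mc C$. Also $\{A\wedge B\}\vdash A$, $\{A\wedge B\}\vdash B$ and $\{A,B\}\vdash A\wedge B$.
\item[(c)] $X\vdash B/A$ if $A\notin E$ or $X\odot\cl\{A\}\vdash B$. Likewise $X\vdash A\bs B$ if $A\notin E$ or $\cl\{A\}\odot X\vdash B$.
\item[(d)] If $X,Y\in\mc N$ and $X\odot Y\vdash A\cdot B$, then $X\vdash A$ and $Y\vdash B$.
\item[(e)] If $\lambda X\neq\emptyset$, then $\cl(\lambda X)\odot\cl(\rho X)\subseteq\cl X$.
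\item[(f)] $\mc N$ contains $\emptyset$, and $\{A\}$ for each $A\in E$. If it contains $X$ and $Y$, it contains $\cl X$, $\lambda X$, $\rho X$ and $X\odot Y$.
\end{enumerate}
This takes time exponential in the size of $\mc C$. Let $H_E=\{\cl X\mid X\in\mc N\}$. From each $u\in H_E$ with $\lambda u\neq\emptyset$ draw an edge labelled $0$ to $\cl(\lambda u)$ and an edge labelled $1$ to $\cl(\rho u)$. Call $E$ \emph{successful} if this graph is acyclic and every non-inclusion $A\not\subseteq B$ of $\mc C$ has $A\in E$ and $B\notin\cl\{A\}$.

\begin{lem}\label{lem:horn}
If some $E$ is successful, then $\mc C$ has a tree model. Conversely, suppose that $\mc C$ has a model over a pairing groupoid in which no element has a branch $\pi^\omega$ with $1\le|\pi|\le2^{|S|}$. Then some $E$ is successful.
\end{lem}
\begin{proof}
Let $E$ be successful. By (a), (b) and (f), $H_E$ is a nonempty set of types contained in $\mc N$, and it satisfies $\mc C$. For $s,t\in H_E$ the triple $(s,t,\cl(s\odot t))$ is compatible by (d). This gives (Q1). If $B/A\notin s$, then (c) gives $A\in E$ and $B\notin\cl(s\odot t)$ for $t=\cl\{A\}$. With the mirror argument, this gives (Q2). If $\lambda u\ne\emptyset$, then $(\cl(\lambda u),\cl(\rho u),u)$ is compatible by (e), so acyclicity gives (Q3). Lemma~\ref{lem:quasi} now applies.

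For the converse let $E=\{A\in S\mid\sem A\ne\emptyset\}$. By induction on the construction, $X\vdash A$ implies $\sem X\subseteq\sem A$, and $X\in\mc N$ implies $\sem X\neq\emptyset$. For (c) use $\sem X\cdot\sem Y\subseteq\sem{X\odot Y}$. For (d) use also that nonempty sets with $\sem X\cdot\sem Y\subseteq\sem A\cdot\sem B$ satisfy $\sem X\subseteq\sem A$ and $\sem Y\subseteq\sem B$. For (e) and (f) use that $\sem X\subseteq\sem{\lambda X}\cdot\sem{\rho X}$ when $\lambda X\neq\emptyset$. The last two facts hold because factors are unique.

So the condition on non-inclusions is met. Suppose that a simple cycle through $u$ is labelled by $\pi$, so that $1\le|\pi|\le2^{|S|}$. Every element of $\sem u$ then has an element of $\sem u$ at address $\pi$. As $\sem u\ne\emptyset$, some element has the branch $\pi^\omega$, a contradiction.\qed
\end{proof}

\begin{thm}\label{thm:exp}
In $\mc L_\wedge$, validity and finite consequence in tree models are EXPTIME-complete.
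\end{thm}
\begin{proof}
Finite trees have no infinite branches. So by Lemma~\ref{lem:horn} satisfiability is decided by trying every $E$.

For hardness we use Theorem~\ref{thm:known}(2). Writing $a(x_1,\dots,x_k)$ as $(\cdots(ax_1)\cdots)x_k$, we may assume that the automata read binary trees with labelled leaves. Let their state sets be disjoint. Take a letter for each leaf label and each state, and a letter $f_i$ for each automaton. The system consists of:
\begin{itemize}
\item $a\not\subseteq\bot$ for each leaf label $a$;
\item $a\subseteq q$ and $q\cdot q'\subseteq q''$ for the transitions $a\to q$ and $(q,q')\to q''$;
\item $q\subseteq f_i$ for each final state $q$ of the $i$-th automaton;
\item $\bigwedge_i f_i\subseteq\bot$.
\end{itemize}
If no tree is accepted by all the automata, the natural valuation satisfies the system. Suppose that some tree is accepted by all of them. In a model of the first three groups, replace each of its leaves $a$ by a fixed member of $\sem a$. The resulting tree lies in every $f_i$, so the last constraint fails.\qed
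\end{proof}

In $\mc L_0$ the sets $X$ above can be replaced by single formulae, except in one recursion of linear depth. Let $\mc C$ be an $\mc L_0$-system, and let $S$ consist of its subformulae and the constant $\top$. Consider a preorder $\le$ on $S$ with greatest element $\top$, and an upward closed set $E\subseteq S$ containing $\top$. Let $\up X$ be the upward closure of $X\cup\{\top\}$. The pair $({\le},E)$ is a \emph{certificate} if it meets the following five conditions.
\begin{enumerate}
\item[(P1)] $A\le B$ for each inclusion $A\subseteq B$ of $\mc C$. For each non-inclusion $A\not\subseteq B$ of $\mc C$, we have $A\in E$ and $A\not\le B$.
\item[(P2)] If $A\cdot B\in E$, then $A,B\in E$. If $A,B\in E$ and $C\in\up(\{A\}\odot\{B\})$, then $C\in E$; if moreover $C=A'\cdot B'$, then $A\le A'$ and $B\le B'$.
\item[(P3)] Let $B/A\in S$. If $A\notin E$, then $\top\le B/A$. If $B\in\up(\{C\}\odot\up\{A\})$, then $C\le B/A$. The mirror conditions hold for $A\bs B$.
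\item[(P4)] The relation on $E$ that leads from $A$ to each member of $\lambda\up\{A\}\cup\rho\up\{A\}$ is acyclic.
\item[(P5)] $g(\{A\})=\up\{A\}$ for all $A\in E$, where for nonempty $X\subseteq E$
\[ g(X)=\begin{cases}\up X&\text{if }\lambda\up X=\emptyset,\\
\up X\cup\up\bigl(g(\lambda\up X)\odot g(\rho\up X)\bigr)&\text{otherwise.}\end{cases} \]
\end{enumerate}
By (P2) the recursive calls are made on subsets of $E$. Each member of such a subset is a successor of a member of $X$ in the relation of (P4). So the recursion has depth at most $|S|$.

\begin{lem}\label{lem:cert}
$\mc C$ is satisfiable iff it has a certificate.
\end{lem}
\begin{proof}
Given a tree model of $\mc C$, let $A\le B$ mean $\sem A\subseteq\sem B$, and let $E$ consist of the formulae with nonempty value. (P1) is clear. (P2) and (P3) follow from $\sem X\cdot\sem Y\subseteq\sem{X\odot Y}$ and the uniqueness of factors. (P4) holds because the least height of a tree in $\sem A$ decreases along the relation. Induction on the recursion gives $\sem X\subseteq\sem{g(X)}$. Hence $g(\{A\})\subseteq\up\{A\}$, and the reverse inclusion holds by definition.

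Conversely, take a certificate. Call the sets $\up X$ with $X\subseteq E$ \emph{good}. Let $H$ be the least family that contains the productless good sets, and contains a good set $u$ whenever $(s,t,u)$ is compatible for some $s,t\in H$. Then (Q3) holds. For good $s,t$ we have
\[ \up(s\odot t)=\bigcup_{A\in s,\ B\in t}\up(\{A\}\odot\{B\}). \tag{$*$} \]
By (P2), this set is good and $(s,t,\up(s\odot t))$ is compatible. This gives (Q1).

Next, $g(X)\in H$, by induction on the recursion. The first case is clear. In the second put $s=g(\lambda\up X)$ and $t=g(\rho\up X)$. Then $\lambda\up X\subseteq s$ and $\rho\up X\subseteq t$, so $(s,t,g(X))$ is compatible. By (P5), $\up\{A\}\in H$ for every $A\in E$. Thus $H$ is nonempty, and it satisfies $\mc C$ by (P1).

For (Q2), let $s\in H$ and $B/A\in S\setminus s$. By (P3), $A\in E$. Put $t=\up\{A\}$ and $u=\up(s\odot t)$. If $B\in u$, then by $(*)$ we have $B\in\up(\{C\}\odot t)$ for some $C\in s$. Then $C\le B/A$ by (P3), so $B/A\in s$, a contradiction. The case of $\bs$ is symmetric. Now apply Lemma~\ref{lem:quasi}.\qed
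\end{proof}

\begin{thm}\label{thm:pspace}
In $\mc L_0$, validity and finite consequence in tree models are PSPACE-complete.
\end{thm}
\begin{proof}
All pairs $({\le},E)$ can be enumerated and checked in polynomial space. This gives the upper bound.

For hardness take $Q_1z_1\dots Q_nz_n\,(C_1\wedge\dots\wedge C_k)$, where the $C_j$ are clauses. Write $\Box_0A=A\cdot\top$, $\Box_1A=\top\cdot A$ and $\Box A=A\cdot A$. Let $M_j=\langle\top,\dots,m,\dots,\top\rangle$ have $k$ places, with the letter $m$ in place $j$. With further letters $q,e_0,\dots,e_n$, take the constraints:
\begin{itemize}
\item $q\subseteq\Box^n\langle\top,\dots,\top\rangle$, with $k$ places;
\item $q\subseteq\Box^{i-1}\Box_d\Box^{n-i}M_j$ whenever setting $z_i=d$ makes a literal of $C_j$ true;
\item $\langle m,\dots,m\rangle\subseteq e_n$, with $k$ places;
\item $\Box e_i\subseteq e_{i-1}$ if $Q_i=\forall$, and both $\Box_0e_i\subseteq e_{i-1}$ and $\Box_1e_i\subseteq e_{i-1}$ if $Q_i=\exists$;
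\item $q\not\subseteq e_0$.
\end{itemize}
After naming subformulae, the system has polynomial size.

Take a model and $x\in q\setminus e_0$, and write $x_\pi$ for the subtree at address $\pi$. For $\pi\in\{0,1\}^n$, the tree $x_\pi$ is a $k$-tuple whose $j$-th component is in $m$ if $\pi$ satisfies $C_j$. By downward induction on $i$, we have $x_\pi\in e_i$ for every $\pi\in\{0,1\}^i$ that makes the rest of the quantified formula true. Since $x\notin e_0$, the formula is false.

Conversely, let the formula be false. Put $\Sigma=\{\alpha,\beta\}$ and $\sem m=\{\alpha\}$. Let $x$ have, at each $\pi\in\{0,1\}^n$, the $k$-tuple whose $j$-th component is $\alpha$ if $\pi$ satisfies $C_j$, and $\beta$ otherwise. Put $\sem q=\{x\}$, and let $e_n,\dots,e_0$ be the least sets that the inclusions allow. Now $x_\pi\in e_{|\pi|}$ exactly when $\pi$ makes the rest of the formula true. So $x\notin e_0$, and the system is satisfied.\qed
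\end{proof}

\begin{remark}\label{rem:set}
Niehren, M\"uller and Talbot \cite{NMT99} proved that entailment between inclusions built from constructors alone is PSPACE-complete over infinite signatures. Charatonik and Podelski \cite{CPo02} proved EXPTIME-completeness for set constraints with intersection. The two hardness proofs of this section follow the ideas of those papers; Lemma~\ref{lem:int} is what carries them over to single sequents. The constraint languages in those two results have no residuals. Lemmas~\ref{lem:horn} and~\ref{lem:cert} show that the bounds survive arbitrary nesting of $\bs$ and $/$, although these are antitone in one argument.
\end{remark}

\section{Axiomatizations of the Valid Sequents}

A \emph{finite calculus} for a language is a finite set of rules, each with finitely many sequents of that language as premisses and one as conclusion. Axioms are rules without premisses. A rule may be used in all its substitution instances, and it has no side conditions. For example, $\mathsf{NL}$ is given by $A\Imp A$, transitivity, and the rules that make $A\cdot B\Imp C$, $A\Imp C/B$ and $B\Imp A\bs C$ interderivable. Adding the laws of Boolean algebras gives $\mathsf{BFNL}$.

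If a calculus derives exactly the valid sequents, then its rules are \emph{admissible}: every substitution that makes the premisses valid makes the conclusion valid. We do not assume that the rules preserve truth in each model.

Define $Z_\Lambda=p$, $Z_{0\pi}=Z_\pi\cdot r$ and $Z_{1\pi}=r\cdot Z_\pi$. Put $\pi_n=0^n1$, and let $\sigma_n$ be the $\mc L_0$-sequent
\[ p\cdot I(p,Z_{\pi_n})\Imp q. \]
It is valid, since a member of $p$ of least height is not in $Z_{\pi_n}$. We shall refute it in structures whose infinite branches all end in $\pi_n^\omega$. Note that if $\pi^\omega$ ends in $\pi_n^\omega$, then $|\pi|>n$.

We begin with $\mc L_0$. A \emph{shape} is a prefix-closed set $P\subseteq\{0,1\}^*$, possibly empty or infinite. Put $P_d=\{w\mid dw\in P\}$. Add a least element $\mathbf 0$, and order shapes by $P\le Q$ iff $P\supseteq Q$. For shapes $P,Q$ define
\[ P\cdot Q=\{\Lambda\}\cup0P\cup1Q,\qquad
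Q/P=\begin{cases}Q_0&\text{if }Q_1\subseteq P,\\ \mathbf 0&\text{otherwise.}\end{cases} \]
A product with a factor $\mathbf 0$ is $\mathbf 0$. Also $\mathbf 0/P=\mathbf 0$, and $X/\mathbf 0$ is the empty shape for every $X$. The operation $\bs$ is defined symmetrically. Let $\mathbf F$ be the subalgebra consisting of $\mathbf 0$ and the finite shapes. Let $\mathbf F_n$ consist of $\mathbf 0$ and the shapes all of whose infinite branches end in $\pi_n^\omega$. Here a branch of $P$ is an infinite word with all its prefixes in $P$.

\begin{lem}\label{lem:shape}
An admissible $\mc L_0$-rule with $k$ subformulae preserves truth under every assignment in $\mathbf F_n$, provided that $n\ge3k$.
\end{lem}
\begin{proof}
Send $\mathbf 0$ to $\emptyset$, and send a finite shape $P$ to the set of trees in which every address in $P$ is an internal node. This embeds $\mathbf F$, with its order, into the powerset of any $T(\Sigma)$. Each element of $\mathbf F$ is defined in all tree models by a single formula built from $\bot,\top$ and $\cdot$. Substituting these formulae, we see that an admissible rule preserves truth in $\mathbf F$.

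Suppose that the rule fails under an assignment in $\mathbf F_n$. Let $\mc P$ consist of the shapes $Q$ that are values of its subformulae, together with the corresponding $Q_0,Q_1$. Thus $|\mc P|\le3k$. We shall find a finite shape $P'$ for each $P\in\mc P$ such that, for $P,Q\in\mc P$:
\begin{enumerate}
\item[(i)] $P'\subseteq Q'$ iff $P\subseteq Q$;
\item[(ii)] $P'=\emptyset$ iff $P=\emptyset$;
\item[(iii)] if $P=Q_d$, then $P'=(Q')_d$.
\end{enumerate}
By the definition of the operations, replacing each $P$ by $P'$ then commutes with the evaluation of the rule's subformulae and preserves and reflects the order. So the rule fails in $\mathbf F$, a contradiction.

Consider a pushdown system with states $\mc P$. It may move from $(P,w)$ to $(Q,w)$ if $P\subseteq Q$. It may move in either direction between $(P,w)$ and $(Q,dw)$ if $P=Q_d$. The initial configurations are $(P,\Lambda)$ for each $P\neq\emptyset$, and one configuration $(P,w)$ with $w\in P\setminus Q$ for each pair with $P\not\subseteq Q$. Every reachable $(P,w)$ has $w\in P$. Let $P'$ be the set of prefixes of the words $w$ with $(P,w)$ reachable. Then $P'\subseteq P$, and (i)--(iii) follow from the choice of moves and initial configurations.

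It remains to show finiteness. Let $\ell$ bound the lengths of the initial words, and suppose that a run ends with a word of length $\ell+|\mc P|$. For each of the lengths $\ell,\dots,\ell+|\mc P|$ take the last moment at which it occurs. Two of these moments have the same state $P$. Between them the run leads from some $(P,w)$ to $(P,\pi w)$ without reading $w$, where $1\le|\pi|\le3k$. Repeating this segment gives $\pi^jw\in P$ for all $j$. So $\pi^\omega$ is a branch of $P$, which is impossible since $|\pi|\le n$.\qed
\end{proof}

For $\mc L_\wedge$ we use a different structure. Let $z_n$ be the infinite tree that has itself at address $\pi_n$ and a leaf $a$ at each node branching off that path. Let $G_n$ be the groupoid generated by the subtrees of $z_n$. It is a pairing groupoid, and all infinite branches of its elements end in $\pi_n^\omega$.

\begin{lem}\label{lem:meet}
Let an admissible $\mc L_\wedge$-rule have $k$ subformulae, and suppose that some substitution $\kappa$ makes its premisses valid. If $n\ge2^k$, the rule preserves truth in every model over $G_n$.
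\end{lem}
\begin{proof}
We first show that it preserves truth in tree models, by the usual method of projective unifiers. Let $P$ be the product of the formulae $I(A,B)$ over the premisses $A\Imp B$, or $\top$ if there are none. Put $C=\bot/(\bot/P)$. In a tree model, $C$ contains all trees if the premisses are true, and is empty otherwise. Substitute for each letter $p$ the formula
\[ \bigl((p\cdot\top)/C\bigr)\wedge\bigl((\kappa(p)\cdot\top)/(\bot/C)\bigr). \]
It has the value of $p$ in the first case and that of $\kappa(p)$ in the second. So this substitution makes the premisses valid, and hence the conclusion too. In a model where the original premisses are true, it changes no values. So the original conclusion is true there.

Thus the system that asserts the premisses and denies the conclusion has no tree model. By Lemma~\ref{lem:horn} it has no model over $G_n$.\qed
\end{proof}

\begin{thm}\label{thm:nonfin}
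No finite calculus for $\mc L_0$ derives exactly the $\mc L_0$-sequents valid in tree models. The same holds for $\mc L_\wedge$.
\end{thm}
\begin{proof}
Suppose that there is such a calculus. Discard every rule whose premisses cannot be made valid by a substitution, since it is never used. Take $n$ large.

In the case of $\mc L_0$, every derivable sequent holds in $\mathbf F_n$ by Lemma~\ref{lem:shape}. Assign to $p$ the set $P$ of prefixes of $\pi_n^\omega$, to $r$ the empty shape, and to $q$ the element $\mathbf 0$. Then $Z_{\pi_n}$ and $I(p,Z_{\pi_n})$ both have the value $P$, so $\sigma_n$ fails.

In the case of $\mc L_\wedge$, every derivable sequent holds over $G_n$ by Lemma~\ref{lem:meet}. But $\sigma_n$ fails for $\sem p=\{z_n\}$, $\sem r=\{a\}$ and $\sem q=\emptyset$.

In both cases a valid sequent is underivable, a contradiction.\qed
\end{proof}

With Boolean connectives, one axiom can express well-foundedness. Put $\Diamond A=\neg(\bot/A)$. In a tree model this formula contains all trees if $A\ne\emptyset$, and is empty otherwise. Let $\mathsf{BFNL}_{\mathrm{tr}}$ be $\mathsf{BFNL}$ with the schemata
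\begin{align*}
&\text{(A1)}\quad(A\cdot B)\wedge(C\cdot D)\Imp(A\wedge C)\cdot(B\wedge D),\\
&\text{(A2)}\quad\Diamond A\Imp\neg\Diamond\neg\Diamond A,\\
&\text{(A3)}\quad A\cdot B\Imp\Diamond A,\\
&\text{(A4)}\quad A\Imp\Diamond\bigl(A\wedge\neg(A\cdot\top)\wedge\neg(\top\cdot A)\bigr).
\end{align*}

\begin{thm}\label{thm:fin}
An $\mc L_B$-sequent is a consequence of a finite set $\Phi$ in tree models iff it is derivable from $\Phi$ in $\mathsf{BFNL}_{\mathrm{tr}}$.
\end{thm}
\begin{proof}
The rules preserve truth, and (A1)--(A3) are clearly valid. For (A4), take a member of $A$ of least height.

For completeness, consider the ultrafilters of the Lindenbaum algebra of $\mathsf{BFNL}_{\mathrm{tr}}$ with assumptions $\Phi$, regarded as sets of formulae. Let $R(z,x,y)$ mean that $A\cdot B\in z$ for all $A\in x$ and $B\in y$. We use the standard properties of this canonical frame (see \cite{KF14}):
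\begin{itemize}
\item $A\cdot B\in z$ iff there are $x\ni A$ and $y\ni B$ with $R(z,x,y)$;
\item $B/A\in x$ iff $R(z,x,y)$ and $A\in y$ always imply $B\in z$, and symmetrically for $\bs$.
\end{itemize}
Write $x\sim y$ if $R(z,x,y)$ for some $z$. Then $\Diamond A\in x$ iff $A\in y$ for some $y$ with $x\sim y$. Moreover, if $\Diamond A\in x$ for all $A\in y$, then $x\sim y$. Indeed, for $B\in x$ and $A\in y$ the sequent $B\cdot A\Imp\bot$ is then underivable, as otherwise $\bot/A\in x$. These products form a downward directed set, so they lie in one ultrafilter.

Now (A4) gives $A\Imp\Diamond A$, so $\sim$ is reflexive. By (A2) it is Euclidean, and hence an equivalence relation. By (A3), $R(z,x,y)$ implies $z\sim x$, so $x,y,z$ lie in one class. Finally, let $R(z,x,y)$ and $A\cdot B\in z$. Then $A\in x$: otherwise $\neg A\cdot\top\in z$, and (A1) gives $\bot\in z$. Similarly $B\in y$.

Let $F\Imp F'$ be underivable from $\Phi$. Let $K$ be the class of an ultrafilter containing $F$ and $\neg F'$. Let $S$ be the set of subformulae of $F$, $F'$ and $\Phi$, and put $H=\{x\cap S\mid x\in K\}$. We have shown that $R(z,x,y)$ makes $(x\cap S,y\cap S,z\cap S)$ compatible. So $H$ satisfies (Q1) and (Q2).

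Suppose that (Q3) fails. Let $\chi$ be the disjunction, over the non-generated $u\in H$, of the formulae $\bigwedge_{A\in u}A\wedge\bigwedge_{A\in S\setminus u}\neg A$. An ultrafilter in $K$ contains $\chi$ iff its type is not generated. By (A4), some $z\in K$ contains $\chi$ but neither $\chi\cdot\top$ nor $\top\cdot\chi$. Its type is not productless, so $R(z,x,y)$ for some $x,y\in K$. Neither $x$ nor $y$ contains $\chi$. Hence their types are generated, and so is the type of $z$, a contradiction.

Thus $H$ is a quasimodel satisfying $\Phi$ and $F\not\subseteq F'$. Lemma~\ref{lem:quasi} completes the proof.\qed
\end{proof}

In particular, every valid sequent of the original Lambek language has a proof in $\mathsf{BFNL}_{\mathrm{tr}}$, although no finite calculus within that language yields exactly these sequents.

\section{Some Variants of Tree Models}

The calculi with empty antecedents and with exchange have their own intended models. In each of them the product hides a union, and this raises the complexity of $\mc L_0$ to that of $\mc L_B$.

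A \emph{unital tree model} is a model over $T(\Sigma)\cup\{\varepsilon\}$, where the empty tree $\varepsilon$ is a two-sided unit. The constant $1$ and the empty antecedent denote $\{\varepsilon\}$. In such a model $A\subseteq A\cdot A$ iff $A$ is empty or contains $\varepsilon$. Lemma~\ref{lem:int} needs a new proof.

\begin{lem}\label{lem:intunit}
For unital tree models, unsatisfiability of $\mc L_0$-systems reduces in polynomial time to validity of $\mc L_0$-sequents.
\end{lem}
\begin{proof}
Put $J(A)=A\cdot\bigl((A\cdot(A\cdot A))/A\bigr)$. We claim that $J(A)\ne\emptyset$ iff $\varepsilon\in A$. If $\varepsilon\in A$, then both factors contain $\varepsilon$. If $A=\emptyset$, the first factor is empty. In the remaining case let $y\in A$ have least height, and let $x$ be in the second factor. Then $xy\in A\cdot(A\cdot A)$. This gives $y\in A\cdot(A\cdot A)$ if $x=\varepsilon$, and $y\in A\cdot A$ otherwise. Both are impossible, which proves the claim. It follows that $J(B/A)\ne\emptyset$ iff $A\subseteq B$.

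Given a system, take a fresh letter $o$. Replace each $A\not\subseteq B$ by $J(B/A)\subseteq o$, and add $o\subseteq o\cdot o$. Let $P$ be the product of the formulae $J(D/C)$ over all the resulting inclusions $C\subseteq D$. A model of the original system falsifies $P\Imp o\cdot P$ if we put $\sem o=\emptyset$. Conversely, if this sequent is false, then $P\ne\emptyset$ and $\varepsilon\notin o$. So all the inclusions hold, $o$ is empty, and the original system is satisfied.\qed
\end{proof}

\begin{thm}\label{thm:unit}
In every language between $\mc L_0$ and $\mc L_B$, with or without $1$, validity and finite consequence in unital tree models are coNEXPTIME-complete.
\end{thm}
\begin{proof}
For the upper bound, guess the type $K$ of $\varepsilon$, and let a letter $p_A$ stand for $\sem A\setminus\{\varepsilon\}$, for each subformula $A$. The semantic clauses become the following conditions on an ordinary tree model.
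\begin{itemize}
\item The letters $p_A$ commute with the Boolean connectives. Also $p_1=\bot$ and $1\in K$.
\item $A\cdot B\in K$ iff $A,B\in K$. The set $p_{A\cdot B}$ is $p_A\cdot p_B$, joined with $p_B$ if $A\in K$, and with $p_A$ if $B\in K$.
\item $B/A\in K$ iff $A\subseteq B$. The set $p_{B/A}$ is $p_B/p_A$, intersected with $p_B$ if $A\in K$. The clause for $\bs$ is symmetric.
\end{itemize}
Here, and in the given constraints, $A\subseteq B$ means that $p_A\subseteq p_B$ and that $A\in K$ implies $B\in K$. Each guess is either contradictory or yields an $\mc L_B$-system of polynomial size. Lemma~\ref{lem:quasi} decides that system in NEXPTIME.

For the lower bound take the system (C0)--(C3) of Theorem~\ref{thm:nexp}. Name each disjunction $A\vee B$ by a fresh letter $j$, with the constraints $A\subseteq j$, $B\subseteq j$ and $j\subseteq A\vee B$. In the resulting system $\mc C$ every constraint has one of the forms
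\[ A\subseteq B,\qquad A\not\subseteq B,\qquad A\subseteq B\vee C,\qquad A/B\subseteq e, \]
where $A,B,C$ are products of letters. By the proof of Theorem~\ref{thm:nexp}, if $\mc C$ is satisfiable, then it has a model in which all letters are nonempty.

Take a fresh letter $t$, and write $A^?=(t\cdot A)\bs(t\cdot A)$. Form an $\mc L_0$-system $\mc C^*$ from $\mc C$ as follows.
\begin{itemize}
\item Add $p\not\subseteq p\cdot p$ for every letter $p$, including $t$.
\item Replace $A/B\subseteq e$ by $A/B\subseteq e^?$.
\item Replace $A\subseteq B\vee C$ by $t\cdot A\subseteq(t\cdot B)^?\cdot(t\cdot C)^?$.
\end{itemize}
The first group says that all letters denote nonempty subsets of $T(\Sigma)$. Assume that it holds. Products of letters then have the same values in the unital model as in the ordinary tree model with the same valuation. The two values of $A/B$ differ at most in $\varepsilon$. For a product $A$ of letters, uniqueness of factors gives $A^?\subseteq A\cup\{\varepsilon\}$, with equality if $\sem t=T(\Sigma)$. Hence a tree model of $\mc C$ with nonempty letters becomes a unital model of $\mc C^*$ on putting $\sem t=T(\Sigma)$.

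Conversely, take a unital model of $\mc C^*$. Only the constraints $A\subseteq B\vee C$ remain to be checked. Let $x\in A$, and let $y\in t$ have least height. Then
\[ yx\in\{\varepsilon\}\cup(t\cdot B)\cup(t\cdot C)\cup\bigl((t\cdot B)\cdot(t\cdot C)\bigr). \]
The first set is excluded, and so is the last, because $y\notin t\cdot B$. Hence $x\in B\cup C$. Thus $\mc C$ is satisfiable, and Lemma~\ref{lem:intunit} finishes the proof.\qed
\end{proof}

A \emph{commutative tree model} is a model over a free commutative groupoid, that is, over nonempty finite unordered binary trees. Here $xy\in A\cdot B$ iff one of $x,y$ is in $A$ and the other is in $B$. The proof of Lemma~\ref{lem:int} applies unchanged. So does that of Lemma~\ref{lem:core}, since the relations of the pair problem are symmetric.

\begin{lem}\label{lem:comm}
In a commutative tree model, if $\emptyset\ne C\subseteq A\cap B$, then $(A\cdot B)/C=A\cup B$ and $(A\cdot B)/(A\vee B)=A\cap B$.
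\end{lem}
\begin{proof}
For $y\in A\cap B$ we have $xy\in A\cdot B$ iff $x\in A\cup B$. This gives the first equation and the inclusion $\supseteq$ of the second. Let $x\in(A\cdot B)/(A\vee B)$. Then $x\in A\cup B$ by the first equation. So $xx\in A\cdot B$, and hence $x\in A\cap B$.\qed
\end{proof}

\begin{thm}\label{thm:comm}
In every language between $\mc L_0$ and $\mc L_B$, validity and finite consequence in commutative tree models are coNEXPTIME-complete.
\end{thm}
\begin{proof}
For the upper bound, call $(s,t,u)$ compatible if $(s\odot t)\cup(t\odot s)\subseteq u$ and, for each $A\cdot B\in u$, one of $s,t$ contains $A$ and the other contains $B$. This notion is symmetric in $s$ and $t$. In the proof of Lemma~\ref{lem:quasi} choose the lists so that $u_{s,t}=u_{t,s}$. The groupoid $H\times\mathbb Z_N$ is then commutative, and the proof goes through for unordered trees.

For the lower bound take letters $q$ and $p_{i,d}$, for $i\le n$ and $d\in\{0,1\}$. Let $[c]$ be the conjunction of $q$ and the letters $p_{i,c(i)}$ with $c(i)$ defined. To (C1)--(C3) add
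\[ q\subseteq p_{i,0}\vee p_{i,1},\qquad p_{i,0}\wedge p_{i,1}\subseteq e\qquad(i\le n). \]
Every model of this system is adequate and yields a solution. Conversely, given a solution $D$, put $\Sigma=D\cup\{\alpha\}$ with a new leaf $\alpha$. Let $\sem q=\Sigma$ and $\sem{p_{i,d}}=\{\alpha\}\cup\{x\in D\mid x_i=d\}$, and let $\sem e$ contain all trees outside $D$. By Lemma~\ref{lem:core} this is a model. In it, the two arguments of every $\wedge$ and $\vee$ have a common member, namely $\alpha$ or $\alpha\alpha$.

Now name all subformulae. For each $A\vee B$ or $A\wedge B$ take fresh letters $c,j$ with the constraints
\[ c\not\subseteq\bot,\qquad c\subseteq A,\qquad c\subseteq B,\qquad j=(A\cdot B)/c. \]
Replace $A\vee B$ by $j$, and $A\wedge B$ by $(A\cdot B)/j$. By Lemma~\ref{lem:comm}, every model of the new system satisfies the old one, and the model just built extends to a model of the new system. The new system is in $\mc L_0$ and has polynomial size. Lemmas~\ref{lem:int} and~\ref{lem:pair} give the result.\qed
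\end{proof}

\begin{thebibliography}{99}
\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{Bus05} W.~Buszkowski. Lambek calculus with nonlogical axioms. In \emph{Language and Grammar}, 77--93. CSLI, 2005.
\bibitem{BF09} W.~Buszkowski and M.~Farulewski. Nonassociative Lambek calculus with additives and context-free languages. In \emph{Languages: From Formal to Natural}, LNCS 5533, 2009.
\bibitem{CPa10} W.~Charatonik and L.~Pacholski. Set constraints with projections. \emph{J. ACM} 57(4), article 23, 2010.
\bibitem{CPo02} W.~Charatonik and A.~Podelski. Set constraints with intersection. \emph{Information and Computation} 179, 2002.
\bibitem{Chv15} K.~Chvalovsk\'y. Undecidability of consequence relation in full non-associative Lambek calculus. \emph{J. Symbolic Logic} 80, 567--586, 2015.
\bibitem{dG99} P.~de Groote. The non-associative Lambek calculus with product in polynomial time. In \emph{TABLEAUX 1999}, LNCS 1617.
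\bibitem{Dos92} K.~Do\v{s}en. A brief survey of frames for the Lambek calculus. \emph{Z. Math. Logik Grundlagen Math.} 38, 1992.
\bibitem{KF14} M.~Kaminski and N.~Francez. Relational semantics of the Lambek calculus extended with classical propositional logic. \emph{Studia Logica} 102, 2014.
\bibitem{Kan88} M.~Kandulski. The non-associative Lambek calculus. In \emph{Categorial Grammar}. Benjamins, 1988.
\bibitem{Lam61} J.~Lambek. On the calculus of syntactic types. In \emph{Structure of Language and Its Mathematical Aspects}. AMS, 1961.
\bibitem{LM14} Z.~Lin and M.~Ma. The computational complexity of decision problem in additive extensions of nonassociative Lambek calculus. arXiv:1403.3157, 2014.
\bibitem{NMT99} J.~Niehren, M.~M\"uller and J.-M.~Talbot. Entailment of atomic set constraints is PSPACE-complete. In \emph{LICS 1999}.
\bibitem{Pen95} M.~Pentus. Models for the Lambek calculus. \emph{Annals of Pure and Applied Logic} 75, 1995.
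\bibitem{Pla24} P.~P{\l}aczek. Complexity of nonassociative Lambek calculus with classical logic. \emph{EPTCS} 415, 150--164, 2024.
\bibitem{Sei94} H.~Seidl. Haskell overloading is DEXPTIME-complete. \emph{Information Processing Letters} 52, 1994.
\bibitem{SvA19} D.~Shkatov and C.~J.~Van Alten. Complexity of the universal theory of bounded residuated distributive lattice-ordered groupoids. \emph{Algebra Universalis} 80, 2019.
\bibitem{SM73} L.~Stockmeyer and A.~Meyer. Word problems requiring exponential time. In \emph{STOC 1973}.
\bibitem{Ven96} Y.~Venema. Tree models and (labeled) categorial grammar. \emph{J. Logic, Language and Information} 5, 1996.
\end{thebibliography}

\end{document}
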